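\documentclass{amsart}
\usepackage{amssymb,bm,mathrsfs,enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{notations}[theorem]{Notations}
\numberwithin{equation}{section}

\newcommand{\one}{\mathbf{1}}
\newcommand{\tria}{{\mathcal T}}
\newcommand{\V}{\mathscr{V}}
\newcommand{\U}{\mathscr{U}}
\newcommand{\W}{\mathscr{W}}
\newcommand{\Y}{\mathscr{Y}}
\newcommand{\ZZ}{\mathscr{Z}}
\newcommand{\Ss}{\mathscr{S}}
\newcommand{\cL}{\mathcal L}
\newcommand{\Lis}{\cL\mathrm{is}}
\newcommand{\cLis}{\cL\mathrm{is}_c}
\newcommand{\identity}{\mathrm{Id}}
\newcommand{\tn}[1]{\mathopen{|\!|\!|}#1\mathclose{|\!|\!|}}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Span}{span}
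\DeclareMathOperator{\diag}{diag}

\title[Uniform preconditioning for positive order: a short proof]
{A short proof of uniform preconditioning for problems of positive order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Stevenson and van Veneti\"e constructed uniform preconditioners for elliptic
operators of order $2s\in[0,2]$, discretized by continuous finite or boundary
elements of fixed degree on conforming, shape regular, locally quasi-uniform
simplicial meshes. Their preconditioners combine sparse matrices with an
opposite order operator discretized on the same mesh. We give a short proof of
their theorem by recognizing these matrices as auxiliary space preconditioners
whose transfer operator is a Cl\'ement quasi-interpolator. The proof needs no
biorthogonal basis, Fortin projector, bubble space or refined mesh.
\end{abstract}

\maketitle

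\section{Introduction}
This note concerns the analysis of the preconditioners for operators of
\emph{positive} order that were introduced by Stevenson and van Veneti\"e in
\cite{SvV20b}.

Let $\Omega$ be a $d$-dimensional polytopal domain or piecewise smooth manifold,
let $\gamma$ be a closed, possibly empty part of its boundary, and for
$s\in[0,1]$ let
\[
 \V:=[L_2(\Omega),H^1_{0,\gamma}(\Omega)]_{s,2},\qquad \W:=\V'.
\]
The trial spaces $\V_\tria\subset\V$ are Lagrange finite element spaces on
conforming, uniformly shape regular simplicial partitions $\tria$ that resolve
$\gamma$. Neighbouring elements have comparable sizes, which is an assumption
only for $d=1$, and the grading is otherwise arbitrary; see
Sect.~\ref{sec:spaces} and \ref{sec:manifolds} for the precise setting. A
\emph{uniform preconditioner} is a family of uniformly boundedly invertible
operators $G_\tria\colon\V_\tria'\to\V_\tria$. For any uniformly boundedly
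invertible $A_\tria\colon\V_\tria\to\V_\tria'$, the condition numbers of
$G_\tria A_\tria$ are then bounded.

Operator preconditioning (\cite{SW98,Hip06}) obtains $G_\tria$ from an opposite
order operator on a space $\W_\tria\subset\W$ that has the dimension of
$\V_\tria$ and is in stable duality with it. The classical choices of $\W_\tria$
live on a barycentric refinement of $\tria$ (\cite{Ste02,BC07}). The main result
of \cite{SvV20b} is that, for continuous piecewise linears and any $\beta_1>0$,
a uniform preconditioner is given by the matrix
\begin{equation}\label{eq:G}
 \bm G_\tria=\bm D_\tria^{-1}\big(\bm p_\tria^\top\bm B_\tria^\U\bm p_\tria
 +\beta_1\bm D_\tria^{1+\frac{2s}{d}}\big)\bm D_\tria^{-1}.
\end{equation}
Here $\bm D_\tria$ is diagonal, $\bm p_\tria$ is sparse, and $\bm B_\tria^\U$
represents a uniformly bounded and coercive opposite order operator on a space
$\U_\tria\subset\W$, being either the piecewise constants or the continuous
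piecewise linears on $\tria$ \emph{itself}.

Although \eqref{eq:G} shows no trace of a space $\W_\tria$, the proof in
\cite{SvV20b} is built on one. For each choice of $\U_\tria$, a basis
biorthogonal to the hat functions is constructed on a refinement of $\tria$, and
the associated Fortin projector is shown to be bounded. The span of this basis
is then embedded in the sum of $\U_\tria$ and a space of bubbles. It remains to
show that this sum is stable in $\W$, and that the bubbles have a stable basis.
Manifolds require in addition a mesh-dependent scalar product, for whose
analysis the reader is referred to \cite{SvV20a}.

The shortest argument known to us is in the later paper \cite{SvV22}. It treats
the case $\U_\tria=\V_\tria$, is written out for $\gamma=\emptyset$, and shows
that in this case the diagonal term is superfluous. It still constructs a
biorthogonal basis from bubbles, and it bounds three operators in $\V$: a Fortin
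projector, a bijection between two discrete spaces, and the inverse of that
bijection. The last of these is a quasi-interpolator of Cl\'ement type.

\subsection{Contributions}
We show that a Cl\'ement quasi-interpolator $C_\tria$ suffices by itself. The
matrix $\bm p_\tria\bm D_\tria^{-1}$ represents its adjoint $C_\tria'$, and the
theorem comes down to the identity
\[
 f(v)=(C_\tria'f)(v)+f(v-C_\tria v)\qquad(f\in\V_\tria',\ v\in\V_\tria).
\]
The opposite order operator controls the first term on the right, and the
diagonal matrix controls the second. Compared with \cite{SvV20b,SvV22}:
\begin{itemize}
\item no auxiliary basis, projector or partition is constructed, and the proof
of \eqref{eq:G} needs no inverse inequality in a negative norm;
\item one argument covers both choices of $\U_\tria$, all $d\geq1$, all
$s\in[0,1]$ and essential boundary conditions, and the same $C_\tria$ serves for
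trial spaces of any fixed degree;
\item manifolds are handled with the ordinary $L_2$-scalar product.
\end{itemize}
The boundedness of the Fortin projector from \cite{SvV20b}, and the result of
\cite{SvV22} under the condition on the lumped masses used there, follow as
short corollaries.

The tools are classical. Proposition~\ref{prop:aux} is a form of the auxiliary
space method of Xu \cite{Xu96}, which builds on Nepomnyaschikh's fictitious
space lemma \cite{Nep91}. A related subspace correction argument is used in
\cite{SvV20b} to pass from linears to higher degrees. The quasi-interpolators
are those of Cl\'ement \cite{Cle75} and their weighted variant from
\cite{Car99,BPV00}, and fractional estimates like those in Sect.~\ref{sec:linears}
are familiar from a posteriori error analysis, cf.~\cite{CMPS04}. Our
contribution is the observation that these tools already prove \eqref{eq:G} to
be uniform. We include their proofs, taking for granted only scaling estimates
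on a single simplex.

\subsection{Outline}
After fixing notation in Sect.~\ref{sec:notations}, we give the abstract
argument in Sect.~\ref{sec:abstract}, and apply it to \eqref{eq:G} in
Sect.~\ref{sec:linears}. Higher degrees, manifolds and the two corollaries are
the subject of Sect.~\ref{sec:extensions}.

\section{Notations}\label{sec:notations}
\begin{notations}
We write $\lambda\lesssim\mu$ when $\lambda\leq c\mu$ with $c$ independent of
$\tria$, of $s$ and of the functions involved, and $\lambda\eqsim\mu$ when
$\lambda\lesssim\mu\lesssim\lambda$. The constant may depend on $\Omega$, the
shape regularity, the polynomial degree, the parameters $\beta_1,\beta_2$, and
the constants in the hypotheses. The norm and scalar product of $L_2(\Omega)$
are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$, and $\|\cdot\|_\omega$ is the
norm of $L_2(\omega)$. Through $\langle\cdot,\cdot\rangle$ we view $L_2(\Omega)$
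as a subspace of $\W$.
\end{notations}

\begin{notations}
All spaces are real. For finite dimensional normed spaces that depend on
$\tria$, `$F\in\Lis(\Y,\ZZ)$ uniformly' means that $F$ and $F^{-1}$ have norms
$\lesssim1$. We identify $\Y''$ with $\Y$, and say that $F\in\cLis(\Y,\Y')$
uniformly if
\[
 |(Fy)(z)|\lesssim\|y\|_\Y\|z\|_\Y,\qquad (Fy)(y)\gtrsim\|y\|_\Y^2
 \qquad(y,z\in\Y).
\]
This implies $F\in\Lis(\Y,\Y')$ uniformly. Symmetry of $F$ is not required.
\end{notations}

\begin{notations}
For Hilbert spaces $X_1\hookrightarrow X_0$, the space $[X_0,X_1]_{s,2}$ is
$X_s$ if $s\in\{0,1\}$. Otherwise its squared norm is, with the normalization of
\cite{CHM15},
\[
 \frac{2\sin\pi s}{\pi}\int_0^\infty K(t,x)^2\,\frac{dt}{t^{1+2s}},\qquad
 K(t,x)^2:=\inf_{y\in X_1}\|x-y\|_{X_0}^2+t^2\|y\|_{X_1}^2 .
\]
We use two standard facts.
\begin{enumerate}[({I}1)]
\item A linear map $L$ of norm at most $M$ from $X_k$ to $Y_k$ for $k=0,1$ has
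norm at most $M$ from $[X_0,X_1]_{s,2}$ to $[Y_0,Y_1]_{s,2}$. Indeed,
$K(t,Lx)\leq MK(t,x)$.
\item For a measure $\mu$ and a weight $w$ with positive upper and lower bounds,
interpolation between $\|\cdot\|_{L_2(\mu)}$ and $\|w\cdot\|_{L_2(\mu)}$ gives
$\|w^s\cdot\|_{L_2(\mu)}$. Indeed, pointwise minimization yields
$K(t,x)^2=\int\frac{t^2w^2}{1+t^2w^2}\,x^2\,d\mu$, and
$\int_0^\infty\frac{t^{1-2s}}{1+t^2}\,dt=\frac{\pi}{2\sin\pi s}$.
\end{enumerate}
\end{notations}

\section{Operator preconditioning by an auxiliary space}\label{sec:abstract}
Let $\V_\tria\subset\V$ be finite dimensional and equipped with $\|\cdot\|_\V$.
Let $\tn{\cdot}$ be a second norm on $\V_\tria$, with dual norm $\tn{\cdot}_*$.
For a bounded linear $C_\tria\colon\V\to\V_\tria$, the adjoint
$C_\tria'\colon\V_\tria'\to\W$ is given by $(C_\tria'f)(v)=f(C_\tria v)$.

\begin{proposition}\label{prop:aux}
Assume that
\begin{enumerate}[\rm(a)]
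\item $\|C_\tria v\|_\V\lesssim\|v\|_\V$ for $v\in\V$, \hfill(stability)
\item $\tn{v-C_\tria v}\lesssim\|v\|_\V$ for $v\in\V_\tria$,
\hfill(approximation)
\item $\|v\|_\V\lesssim\tn{v}$ for $v\in\V_\tria$. \hfill(inverse inequality)
\end{enumerate}
Then
\begin{equation}\label{eq:dualnorm}
 \|f\|_{\V_\tria'}\eqsim\|C_\tria'f\|_\W+\tn{f}_*\qquad(f\in\V_\tria').
\end{equation}
Let moreover $\U_\tria\supseteq\ran C_\tria'$ be a finite dimensional subspace
of $\W$, let $B_\tria^\U\in\cLis(\U_\tria,\U_\tria')$ uniformly, and let
$J_\tria\colon\V_\tria'\to\V_\tria$ be linear with
\begin{equation}\label{eq:J}
 |g(J_\tria f)|\lesssim\tn{f}_*\tn{g}_*,\qquad
 f(J_\tria f)\gtrsim\tn{f}_*^2\qquad(f,g\in\V_\tria').
\end{equation}
Then the operator $G_\tria$ defined by
\begin{equation}\label{eq:defG}
 g(G_\tria f):=(B_\tria^\U C_\tria'f)(C_\tria'g)+g(J_\tria f)
\end{equation}
is in $\cLis(\V_\tria',\V_\tria)$ uniformly.
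\end{proposition}

\begin{proof}
By duality, (a) gives $\|C_\tria'f\|_\W\lesssim\|f\|_{\V_\tria'}$, and (c) gives
$\tn{f}_*\lesssim\|f\|_{\V_\tria'}$. Conversely, for $v\in\V_\tria$, (b) shows
that
\[
 f(v)=(C_\tria'f)(v)+f(v-C_\tria v)
 \lesssim\big(\|C_\tria'f\|_\W+\tn{f}_*\big)\|v\|_\V .
\]
This proves \eqref{eq:dualnorm}. The form \eqref{eq:defG} is uniformly bounded
and coercive with respect to the right-hand side of \eqref{eq:dualnorm}, and
hence with respect to its left-hand side.
\end{proof}

Note that $C_\tria$ need not be a projector, and that $C_\tria'$ need not be
injective. This is why no space in stable duality with $\V_\tria$ has to be
found.

\subsection{Implementation}\label{sec:impl}
Let $(\phi_\nu)_\nu$ be a basis of $\V_\tria$. Represent $f,g\in\V_\tria'$ by
the vectors $\bm f:=(f(\phi_\nu))_\nu$ and $\bm g:=(g(\phi_\nu))_\nu$, so that
the matrix of $G_\tria$ satisfies $g(G_\tria f)=\bm g^\top\bm G_\tria\bm f$, and
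likewise for $J_\tria$. If
$C_\tria v=\sum_\nu\langle v,\xi_\nu\rangle\phi_\nu$ with
$\xi_\nu\in\U_\tria\subset L_2(\Omega)$, then
\[
 C_\tria'f=\sum\nolimits_\nu f(\phi_\nu)\,\xi_\nu .
\]
Given a basis $(\sigma_i)_i$ of $\U_\tria$, put
$(\bm B_\tria^\U)_{ij}:=(B_\tria^\U\sigma_j)(\sigma_i)$, and let the $\nu$-th
column of $\bm E_\tria$ contain the coordinates of $\xi_\nu$. Then
\eqref{eq:defG} reads
\begin{equation}\label{eq:matrix}
 \bm G_\tria=\bm E_\tria^\top\bm B_\tria^\U\bm E_\tria+\bm J_\tria .
\end{equation}

\section{Application to continuous piecewise linears}\label{sec:linears}
In this section $\Omega\subset\mathbb R^d$ is a bounded polytopal domain. The
two lemmas below are stated for any fixed degree $\ell\geq1$, since this does
not affect their proofs.

\subsection{The finite element spaces}\label{sec:spaces}
We consider a family of conforming partitions $\tria$ of $\Omega$ into closed,
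uniformly shape regular $d$-simplices, such that $\gamma$ is a union of
$(d-1)$-dimensional faces, from now on simply called faces. For $d=1$ we require
neighbouring elements to have uniformly comparable sizes. As usual, the
simplices that contain a given point are taken to be connected through common
faces.\footnote{This is automatic for Lipschitz domains and manifolds. It is a
tacit convention whenever nodal functions are said to span the $H^1$-conforming
piecewise polynomials, as in \cite{SvV20b}: a node at which $\Omega$ is pinched
has to be counted once for each side.}
Put $h_T:=|T|^{1/d}\lesssim1$, and define the function $h$ by $h|_T:=h_T$.

Let $\Ss_\tria^{-1,0}$ denote the piecewise constants, and
$\Ss_\tria^{0,\ell}\subset H^1_{0,\gamma}(\Omega)$ the continuous piecewise
polynomials of degree $\ell$ that vanish on $\gamma$. Let $N$ be the set of all
Lagrange nodes of degree $\ell$, with nodal functions $\phi_\nu$, and let
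$N^0:=N\setminus\gamma$. Then $\sum_{\nu\in N}\phi_\nu=1$, and
$(\phi_\nu)_{\nu\in N^0}$ is a basis of $\Ss_\tria^{0,\ell}$. The patch
$\omega_\nu\supseteq\supp\phi_\nu$ is the union of the simplices that contain
$\nu$, and $h_\nu:=|\omega_\nu|^{1/d}$. Each patch consists of $\lesssim1$
simplices, all with $h_T\eqsim h_\nu$, and each simplex lies in $\lesssim1$
patches.

Transformation to a reference simplex gives
\begin{gather}
 |\phi_\nu|+h_\nu|\nabla\phi_\nu|\lesssim1,\label{eq:nodal}\\
 \Big\|h^r\sum_{\nu\in N^0}c_\nu\phi_\nu\Big\|^2
 \eqsim\sum_{\nu\in N^0}h_\nu^{d+2r}c_\nu^2\qquad(|r|\leq1).\label{eq:riesz}
\end{gather}
It also shows that each face $e$ of $T$ has measure $|e|\eqsim h_T^{d-1}$, and,
by the Poincar\'e and trace inequalities, that for $v\in H^1(T)$ there is a
constant $v_T$ with
\begin{equation}\label{eq:poincare}
 \|v-v_T\|_T+h_T^{1/2}\|v-v_T\|_{\partial T}\lesssim h_T\|\nabla v\|_T .
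\end{equation}

On $\V_\tria=\Ss_\tria^{0,\ell}$ we take $\tn{v}:=\|h^{-s}v\|$. By
\eqref{eq:riesz} and duality,
\begin{equation}\label{eq:star}
 \tn{f}_*^2\eqsim\sum_{\nu\in N^0}h_\nu^{2s-d}f(\phi_\nu)^2 .
\end{equation}
So every diagonal matrix $\bm J_\tria$ with entries $\eqsim h_\nu^{2s-d}$
satisfies \eqref{eq:J}.

\begin{lemma}\label{lem:inverse}
For $v\in\Ss_\tria^{0,\ell}$ it holds that $\|v\|_\V\lesssim\|h^{-s}v\|$.
\end{lemma}

\begin{proof}
By \eqref{eq:nodal} and the finite overlap of the patches,
$\|\sum_{\nu\in N^0}c_\nu\phi_\nu\|_\V^2\lesssim
\sum_{\nu\in N^0}h_\nu^{d-2s}c_\nu^2$ for $s=0$ and $s=1$. Applying (I1) to
$(c_\nu)_\nu\mapsto\sum_\nu c_\nu\phi_\nu$, and (I2) with
$\mu(\{\nu\})=h_\nu^d$ and $w(\nu)=h_\nu^{-1}$, extends this to all $s$. Now use
\eqref{eq:riesz}.
\end{proof}

\subsection{Cl\'ement's quasi-interpolator}
Let $(\xi_\nu)_{\nu\in N^0}\subset L_2(\Omega)$ be weights with
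\begin{equation}\label{eq:weights}
 \supp\xi_\nu\subseteq\omega_\nu,\qquad\|\xi_\nu\|\lesssim h_\nu^{-d/2},\qquad
 |\langle1,\xi_\nu\rangle-1|\lesssim h_\nu,
\end{equation}
and set
\[
 C_\tria v:=\sum_{\nu\in N^0}\langle v,\xi_\nu\rangle\phi_\nu .
\]
On domains our weights will have integral exactly $1$. The tolerance in
\eqref{eq:weights} is meant for manifolds.

\begin{lemma}\label{lem:clement}
For $v\in\V$ it holds that
$\|C_\tria v\|_\V+\|h^{-s}(v-C_\tria v)\|\lesssim\|v\|_\V$.
\end{lemma}

\begin{proof}
By (I1), applied to $C_\tria$ and to $\identity-C_\tria$, and by (I2) with
$w=h^{-1}$, it suffices to consider $s=0$ and $s=1$. Put
$c_\nu:=\langle v,\xi_\nu\rangle$ for $\nu\in N^0$, and $c_\nu:=0$ for
$\nu\in N\cap\gamma$. Since $h_\nu^dc_\nu^2\lesssim\|v\|_{\omega_\nu}^2$, the
case $s=0$ follows from \eqref{eq:riesz}.

Let $v\in H^1_{0,\gamma}(\Omega)$ and $\nu\in N$. If $T,T'\subset\omega_\nu$
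share a face $e$, then \eqref{eq:poincare} gives
\[
 h_\nu^{d/2}|v_T-v_{T'}|\eqsim h_\nu^{1/2}\|(v-v_{T'})-(v-v_T)\|_e
 \lesssim h_\nu\|\nabla v\|_{\omega_\nu}.
\]
The same bound holds for $h_\nu^{d/2}|v_T|$ if $T$ has a face in $\gamma$, and
such a $T\subset\omega_\nu$ exists when $\nu\in\gamma$. As the patch is
connected through faces, there is therefore a constant $a$, with $a=0$ if
$\nu\in\gamma$, for which
$\|v-a\|_{\omega_\nu}\lesssim h_\nu\|\nabla v\|_{\omega_\nu}$. In particular
$\|a\|_{\omega_\nu}\lesssim\|v\|_{H^1(\omega_\nu)}$. For $\nu\in N^0$ we have
$c_\nu-a=\langle v-a,\xi_\nu\rangle+a(\langle1,\xi_\nu\rangle-1)$, so that
$\|c_\nu-a\|_{\omega_\nu}\lesssim\|v-a\|_{\omega_\nu}+h_\nu\|a\|_{\omega_\nu}$
by \eqref{eq:weights}. Hence
\[
 \|v-c_\nu\|_{\omega_\nu}\lesssim h_\nu\|v\|_{H^1(\omega_\nu)}\qquad(\nu\in N).
\]
From $\sum_{\nu\in N}\phi_\nu=1$ we get
\[
 v-C_\tria v=\sum_{\nu\in N}(v-c_\nu)\phi_\nu,\qquad
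 \nabla C_\tria v=\sum_{\nu\in N}(c_\nu-v)\nabla\phi_\nu .
\]
By \eqref{eq:nodal} and the finite overlap of the patches, it follows that
\[
 \|h^{-1}(v-C_\tria v)\|^2+\|\nabla C_\tria v\|^2
 \lesssim\sum_{\nu\in N}h_\nu^{-2}\|v-c_\nu\|_{\omega_\nu}^2
 \lesssim\|v\|_{H^1(\Omega)}^2 .
\]
Together with $\|C_\tria v\|\lesssim\|v\|$, this is the case $s=1$.
\end{proof}

\subsection{The preconditioners}
The two cases of the following theorem are the preconditioners of
\cite[Sect.~5.2.1 and 5.3.1]{SvV20b}.

\begin{theorem}\label{thm:main}
Let $\V_\tria=\Ss_\tria^{0,1}$ with its nodal basis, let $\beta_1>0$, and take
either
\begin{enumerate}[\rm(i)]
\item $\U_\tria:=\Ss_\tria^{-1,0}$ with basis $(\one_T)_{T\in\tria}$,
$\bm D_\tria:=\diag\{|\omega_\nu|\colon\nu\in N^0\}$, and
$(\bm p_\tria)_{T\nu}:=1$ if $T\subset\omega_\nu$ and $0$ otherwise; or
\item $\U_\tria:=\Ss_\tria^{0,1}$ with its nodal basis,
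$\bm D_\tria:=\diag\{\frac{|\omega_\nu|}{d+1}\colon\nu\in N^0\}$, and
$\bm p_\tria$ the identity.
\end{enumerate}
Equip $\U_\tria$ with $\|\cdot\|_\W$, and let
$B_\tria^\U\in\cLis(\U_\tria,\U_\tria')$ uniformly. Then the operator $G_\tria$
with matrix \eqref{eq:G} is in $\cLis(\V_\tria',\V_\tria)$ uniformly.
\end{theorem}

\begin{proof}
Take $\xi_\nu:=\one_{\omega_\nu}/|\omega_\nu|$ in case (i), and
$\xi_\nu:=(d+1)\phi_\nu/|\omega_\nu|$ in case (ii). These weights lie in
$\U_\tria$, have integral $1$, and satisfy \eqref{eq:weights}. So (a)--(c) of
Proposition~\ref{prop:aux} hold by Lemmas~\ref{lem:clement} and
\ref{lem:inverse}. The diagonal matrix
$\bm J_\tria:=\beta_1\bm D_\tria^{2s/d-1}$ has entries $\eqsim h_\nu^{2s-d}$,
and thus satisfies \eqref{eq:J}. Finally,
$\bm E_\tria=\bm p_\tria\bm D_\tria^{-1}$, so that \eqref{eq:matrix} is
\eqref{eq:G}.
\end{proof}

The Galerkin discretization on $\U_\tria$ of any bounded and coercive
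$B\colon\W\to\W'$ is an admissible $B_\tria^\U$. Apart from one multiplication
by $\bm B_\tria^\U$, applying $\bm G_\tria$ takes $\mathcal O(\#\tria)$
operations.

\begin{remark}
Conditions (a) and (c) are necessary. Indeed, since both terms in
\eqref{eq:defG} are coercive, uniform boundedness of $G_\tria$ implies
$\|C_\tria'f\|_\W+\tn{f}_*\lesssim\|f\|_{\V_\tria'}$, which by duality is (a)
and (c).
\end{remark}

\section{Extensions}\label{sec:extensions}

\subsection{Higher order}\label{sec:higher}
Let $\V_\tria=\Ss_\tria^{0,\ell}$ with $\ell\geq2$. We mark its nodes and nodal
functions by a superscript $\ell$, and keep $N^0$ and $\phi_\nu$ for the
linears. Let $\bm q_\tria$ be the matrix of the embedding
$\Ss_\tria^{0,1}\subset\Ss_\tria^{0,\ell}$, and $\bm G_\tria^1$ either of the
matrices from Theorem~\ref{thm:main}. The preconditioner of
\cite[Sect.~6.1.1]{SvV20b} is
\begin{equation}\label{eq:Gell}
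 \bm G_\tria=\bm q_\tria\bm G_\tria^1\bm q_\tria^\top
 +\beta_2\diag\big\{\|h^{-s}\phi_\nu^\ell\|^{-2}\colon\nu\in N^{0,\ell}\big\}.
\end{equation}

\begin{proposition}\label{prop:higher}
Under the assumptions of Theorem~\ref{thm:main} on $B_\tria^\U$, and for
$\beta_1\geq0$ and $\beta_2>0$, the operator with matrix \eqref{eq:Gell} is in
$\cLis(\V_\tria',\V_\tria)$ uniformly.
\end{proposition}

\begin{proof}
Keep the operator $C_\tria$ from the proof of Theorem~\ref{thm:main}, which maps
into $\Ss_\tria^{0,1}\subset\V_\tria$. Conditions (a) and (b) hold by
Lemma~\ref{lem:clement} for degree $1$, and (c) holds by Lemma~\ref{lem:inverse}
for degree $\ell$. The matrix \eqref{eq:Gell} represents \eqref{eq:defG} with
\[
 g(J_\tria f)=\beta_1\sum_{\nu\in N^0}(\bm D_\tria)_{\nu\nu}^{\frac{2s}{d}-1}
 f(\phi_\nu)g(\phi_\nu)
 +\beta_2\sum_{\nu\in N^{0,\ell}}
 \frac{f(\phi_\nu^\ell)g(\phi_\nu^\ell)}{\|h^{-s}\phi_\nu^\ell\|^2}.
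\]
The second term satisfies \eqref{eq:J} by \eqref{eq:riesz} and \eqref{eq:star}.
The first is positive semi-definite. It is $\lesssim\tn{f}_*\tn{g}_*$ in
absolute value by \eqref{eq:star} for degree $1$, because restricting a
functional to $\Ss_\tria^{0,1}$ does not increase its norm. So \eqref{eq:J}
holds, and Proposition~\ref{prop:aux} applies.
\end{proof}

\subsection{Manifolds}\label{sec:manifolds}
Now let $\Omega$ be a compact, piecewise smooth Lipschitz manifold of dimension
$d$, with or without boundary, as in \cite[Sect.~6.2]{SvV20b}. It is made up of
finitely many pieces, each the image of a closed polytope under a smooth regular
parametrization $\chi_i$. The partitions are conforming and consist of panels
$T=\chi_i(\hat T)$, with uniformly shape regular simplices $\hat T$, and
$\gamma$ is a union of faces of panels. For $d=1$, any two neighbouring panels
have uniformly comparable sizes. Finite element functions are polynomials in the
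parameters, and the parametrizations match so that the nodal functions are
continuous. Volumes, gradients and $\langle\cdot,\cdot\rangle$ are those of the
manifold.

\begin{proposition}
Lemmas~\ref{lem:inverse} and \ref{lem:clement}, Theorem~\ref{thm:main} and
Proposition~\ref{prop:higher} hold unchanged in this setting.
\end{proposition}

\begin{proof}
The parametrizations distort lengths and volumes by bounded factors. Hence the
properties of the patches and the elementwise estimates
\eqref{eq:nodal}--\eqref{eq:poincare} remain valid. The only other place where
flatness was used is the value of $\langle1,\xi_\nu\rangle$. In case (i) it is
still $1$. In case (ii), let $T=\chi_i(\hat T)\subset\omega_\nu$. The Jacobian
$|\partial\chi_i|$ is Lipschitz with mean $|T|/|\hat T|$ on $\hat T$, and
$\phi_\nu\circ\chi_i$ has mean $\frac1{d+1}$ there. Therefore
\[
 \Big|\int_T\phi_\nu-\frac{|T|}{d+1}\Big|
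 =\Big|\int_{\hat T}(\phi_\nu\circ\chi_i)
 \Big(|\partial\chi_i|-\frac{|T|}{|\hat T|}\Big)\Big|\lesssim h_T|T| .
\]
Summing over $T\subset\omega_\nu$ gives
$|\langle1,\xi_\nu\rangle-1|\lesssim h_\nu$, as required in \eqref{eq:weights}.
\end{proof}

This completes the proof of the main result of \cite{SvV20b}. The next two
subsections, in which $\Omega$ is a domain or a manifold, recover two related
results.

\subsection{Omitting the diagonal term}
In case (i) of Theorem~\ref{thm:main} one cannot take $\beta_1=0$: on an
interval with $\gamma=\emptyset$, the matrix $\bm p_\tria$ has more columns than
rows. In case (ii) one can. For $\gamma=\emptyset$ this was discovered in
\cite{SvV22}, where the extension to boundary conditions is also indicated.

\begin{corollary}\label{cor:lumped}
Let $\ell\geq1$ and $\U_\tria=\V_\tria=\Ss_\tria^{0,\ell}$, and let
$\bm D_\tria=\diag\{m_\nu\colon\nu\in N^0\}$ with $|m_\nu|\eqsim h_\nu^d$ and
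$|m_\nu-\langle1,\phi_\nu\rangle|\lesssim h_\nu^{d+1}$. Then
\[
 \Big\|\sum_{\nu\in N^0}\frac{f(\phi_\nu)}{m_\nu}\,\phi_\nu\Big\|_\W
 \eqsim\|f\|_{\V_\tria'}\qquad(f\in\V_\tria').
\]
Consequently, for $B_\tria^\U$ as in Theorem~\ref{thm:main}, the matrix
$\bm D_\tria^{-1}\bm B_\tria^\U\bm D_\tria^{-1}$ represents an operator in
$\cLis(\V_\tria',\V_\tria)$ uniformly.
\end{corollary}

\begin{proof}
The weights $\xi_\nu:=\phi_\nu/m_\nu$ satisfy \eqref{eq:weights}, and the sum in
the statement is $w:=C_\tria'f$. By \eqref{eq:riesz} and \eqref{eq:star},
$\tn{f}_*\eqsim\|h^sw\|$. In view of \eqref{eq:dualnorm}, it remains to verify
the known inverse inequality $\|h^sw\|\lesssim\|w\|_\W$ (cf.~\cite{DFGHS04}).
Let $b$ be, on each element, the product of the barycentric coordinates. Then
$v:=h^{2s}bw\in\Ss_\tria^{0,\ell+d+1}$. Equivalence of norms on the polynomials
of degree $\ell$, and Lemma~\ref{lem:inverse}, give
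\[
 \|h^sw\|^2\lesssim\langle w,v\rangle\lesssim\|w\|_\W\|h^{-s}v\|
 \leq\|w\|_\W\|h^sw\|.\qedhere
\]
\end{proof}

For $\ell=1$ the choice $m_\nu=|\omega_\nu|/(d+1)$ is always admissible. For
general $\ell$, the lumped masses $m_\nu=\langle1,\phi_\nu\rangle$ are
admissible if $|m_\nu|\eqsim h_\nu^d$. This condition is also used in
\cite{SvV22}; it fails, for instance, for quadratics on flat triangles.

\subsection{Biorthogonal collections}
Although we had no need for it, the statement on Fortin projectors in
\cite[Thm.~4.1 and Cor.~4.2]{SvV20b} also follows from our two lemmas.

\begin{corollary}
Let $\V_\tria=\Ss_\tria^{0,1}$, and let $(\psi_\nu)_{\nu\in N^0}$ be nonzero
functions in $L_2(\Omega)$ with $\supp\psi_\nu\subseteq\omega_\nu$ and
$|\langle\phi_\nu,\psi_{\nu'}\rangle|\eqsim
\delta_{\nu\nu'}\|\phi_\nu\|\|\psi_{\nu'}\|$. Then the projector
\[
 \Pi_\tria v:=\sum_{\nu\in N^0}
 \frac{\langle v,\psi_\nu\rangle}{\langle\phi_\nu,\psi_\nu\rangle}\,\phi_\nu
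\]
is uniformly bounded on $\V$, and so its adjoint is uniformly bounded on $\W$.
Moreover, let $\W_\tria:=\Span\{\psi_\nu\}\subset\W$ and
$\bm D_\tria:=\diag\{\langle\phi_\nu,\psi_\nu\rangle\}$. If
$B_\tria\in\cLis(\W_\tria,\W_\tria')$ uniformly, with matrix $\bm B_\tria$ in
the basis $(\psi_\nu)_\nu$, then
$\bm D_\tria^{-1}\bm B_\tria\bm D_\tria^{-1}$ represents an operator in
$\cLis(\V_\tria',\V_\tria)$ uniformly.
\end{corollary}

\begin{proof}
The $\nu$-th coefficient of $\Pi_\tria v$ is
$\lesssim h_\nu^{-d/2}\|v\|_{\omega_\nu}$ in absolute value. By
Lemma~\ref{lem:inverse} and \eqref{eq:riesz}, this gives
$\|\Pi_\tria v\|_\V\lesssim\|h^{-s}v\|$. With $C_\tria$ from the proof of
Theorem~\ref{thm:main} we have
$\Pi_\tria v=C_\tria v+\Pi_\tria(v-C_\tria v)$, and so
$\|\Pi_\tria v\|_\V\lesssim\|v\|_\V$ by Lemma~\ref{lem:clement}. As $\Pi_\tria$
is the identity on $\V_\tria$, it follows that
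$\|f\circ\Pi_\tria\|_\W\eqsim\|f\|_{\V_\tria'}$ for $f\in\V_\tria'$. The last
claim follows because $f\circ\Pi_\tria\in\W_\tria$ has coordinates
$\bm D_\tria^{-1}\bm f$.
\end{proof}

\section{Conclusion}
The preconditioners of \cite{SvV20b} are the sum of a diagonal scaling and an
opposite order operator that is transferred to the trial space by a Cl\'ement
quasi-interpolator. In the setting of Sect.~\ref{sec:spaces} and
\ref{sec:manifolds}, their uniformity follows from the stability and the
approximation property of this quasi-interpolator, together with the inverse
inequality. Since the matrices are unchanged, we refer to \cite{SvV20b} for
numerical results.

\end{document}
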